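# Adaptation with Exact Constants on the Space of Finite Signed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Giné and Nickl showed that one estimator of a probability measure on $\mathbb R$ can be efficient in the bounded Lipschitz metric and rate-adaptive in total variation. We replace the rate by the exact asymptotic risk. A single efficient estimator is constructed whose total variation risk has, on every Sobolev ball with a moment bound, the smallest constant that a uniformly efficient estimator can have there. No smoothness or moment parameter has to be known. We also determine the largest possible price of efficiency: it multiplies the minimax total variation risk by at most 2, and for general convex smoothness classes the number 2 cannot be lowered.

Key words: sharp adaptation, total variation loss, bounded Lipschitz metric, plug-in property, generalized jackknife.

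2020 Mathematics Subject Classification: primary 62G07; secondary 62C20, 60F05.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R$, and let $P_n$ be their empirical measure. An estimator of $P$ with values in the space $M(\mathbb R)$ of finite signed measures can be judged in the total variation norm $\|\mu\|=|\mu|(\mathbb R)$, or in the much weaker bounded Lipschitz metric

$$\beta(\mu,\nu)=\|\mu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\nu)\Big|,\qquad \mathcal F=\{f:\|f\|_\infty+\operatorname{Lip}(f)\le1\}.\tag{1}$$

Giné and Zinn [9] proved that $\sqrt n(P_n-P)$ converges in law in $\ell^\infty(\mathcal F)$ to the $P$-Brownian bridge $G_P$ if and only if

$$\sum_{j\ge1}P\{x:j-1<|x|\le j\}^{1/2}<\infty.\tag{2}$$

In that case $P_n$ is efficient for $\beta$, although it is useless in total variation when $P$ has a density.

Giné and Nickl [6, Theorem 1] reconciled the two losses. Suppose that $\int(1+|x|)^{2\gamma}dP\le H$, with $\gamma>1/2$ and $H$ known. Their estimator stays within $\beta$-distance $1/(\sqrt n\log n)$ of $P_n$, and so it inherits the central limit theorem. It is $L^1$-consistent if $P$ has a density. It converges at the rate $n^{-t/(2t+1)}$ if that density belongs to the Sobolev space $\mathcal W_1^t(\mathbb R)$, where the integer $t$ is unknown but has a known upper bound. This is an instance of the plug-in property of Bickel and Ritov [1]. Related theorems hold for the sup-norm [7] and for reproducing kernel metrics (Sriperumbudur [21]), and general rate-adaptive procedures for $L^p$-loss are due to Goldenshluger and Lepski [10, 11].

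In all these results the strong loss is controlled up to an unspecified constant at best. Exact asymptotic risks are available for $L^2$-loss, where they can be attained adaptively (see Efromovich [5]), and for the sup-norm (Korostelev and Nussbaum [16]). We know of no estimator that is asymptotically exactly minimax in $L^1$ over a scale of such smoothness classes, even without the requirement of efficiency. General selection methods do not supply one: in total variation they lose a factor 3, or 2 if the output need not be one of the candidates, and these factors are unavoidable in general [2, 4].

Theorem 1 below gives exact adaptation in total variation, both with and without the requirement of efficiency. Theorem 2 shows that the two problems are different. Efficiency is free at the level of rates, but at the level of constants it can cost a factor arbitrarily close to 2, and never more.

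The proof uses the fact that an $L^1$-distance can be estimated slightly faster than the function itself. This was discovered for Gaussian white noise by Lepski, Nemirovski and Spokoiny [18]; see [13] for adaptation and [15] for discrete laws. We obtain the version we need from a generalized jackknife (cf. [14, 20]) and Lepski's method [17]. The idea of confining the estimator to a $\beta$-ball around $P_n$ comes from [6, 7], and that of correcting a pilot estimator by the empirical measure from [1].

## 2. EXACT ADAPTATION ON THE SPACE OF FINITE SIGNED MEASURES

### 2.1. Basic Setup

Integrable functions are identified with measures, so that $\|\cdot\|$ is also the $L^1$-norm. We write $L_h=h^{-1}L(\cdot/h)$, and $P_N$ is the empirical measure of $X_1,\dots,X_N$. Two kernels are fixed. The first, $K$, is an even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The second, $\varphi$, is a $C^\infty$ probability density supported in $[-1,1]$.

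A nonempty set $\Sigma$ of probability densities is *regular of order* $t>0$ if, for some $\gamma>1/2$ and $A<\infty$,

$$\int(1+|x|)^{2\gamma}p(x)\,dx\le A,\qquad\|p-K_h*p\|\le Ah^t\qquad(p\in\Sigma,\ 0<h\le1).\tag{3}$$

For such a class put $h_n=n^{-1/(2t+1)}$ and $r_n=n^{-t/(2t+1)}$. The main examples are

$$\Sigma(t,D,\gamma,H)=\Big\{p\text{ a probability density}:\ |p|_t\le D,\ \int(1+|x|)^{2\gamma}p(x)\,dx\le H\Big\},\qquad\gamma>\tfrac12,\tag{4}$$

with one of the following two definitions of $|p|_t$.

* *Sobolev classes:* $t\ge1$ is an integer and $|p|_t=\sum_{\alpha=0}^t\|p^{(\alpha)}\|$, as in [6].
* *Nikol'skii classes:* $t>0$ is real and $|p|_t=\sup_{0<|y|\le1}|y|^{-t}\|\Delta_y^lp\|$, where $\Delta_y^l$ is the difference operator of order $l=\lfloor t\rfloor+1$ and step $y$.

Both are bounded in $B^t_{1\infty}(\mathbb R)$, hence regular (see [8, Section 4.3]). To exclude degenerate cases, we always require that some density in $C_c^\infty$ satisfy both inequalities in (4) strictly.

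Let $\mathfrak S$ consist of all these classes, together with an arbitrary prescribed sequence $\Sigma_1,\Sigma_2,\dots$ of convex regular classes. The latter could be, for example, Hölder balls or classes of bounded decreasing densities on $[0,1]$.

An estimator is a measurable, possibly randomized, $M(\mathbb R)$-valued function of the sample. For $0<\delta\le\infty$ put

$$\mathcal R(T,\Sigma)=\sup_{p\in\Sigma}E_p\|T-p\|,\qquad R_n(\Sigma,\delta)=\inf\big\{\mathcal R(T,\Sigma):\ \beta(T,P_n)\le\delta/\sqrt n\text{ always}\big\}.\tag{5}$$

Thus $R_n(\Sigma):=R_n(\Sigma,\infty)$ is the ordinary minimax risk. In (5) one may assume $\|T\|\le3$, since replacing $T$ by $P_n$ when $\|T\|>3$ decreases the loss. For the classes (4) we have the standard bound

$$\liminf_n R_n(\Sigma)/r_n>0.\tag{6}$$

It follows from Assouad's lemma, applied to small perturbations of the smooth density above (cf. [4, Chapter 15]).

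We call a sequence $T_n$ *efficient on* $\Sigma$ if $\sup_{p\in\Sigma}\Pr_p(\sqrt n\,\beta(T_n,P_n)>\delta)\to0$ for every $\delta>0$. This is the asymptotic linearity that characterizes efficiency in the nonparametric model (cf. [22, Section 25.3]), required uniformly on $\Sigma$. The estimator of [6] has this property.

### 2.2. The Main Theorem

Fix a sequence with $1/\log n\le\delta_n\le\infty$, and put $\rho=\delta_n/\sqrt n$. The estimator is built in three steps.

*Step 1: estimating the distance to the true density.* Consider a sample of size $m$, and let $Q_j$ be the empirical measure of its first $j$ elements. Put $k=\lceil(\log m)^{3/4}\rceil$ and define $c_k,\dots,c_{2k}$ by

$$\Pi(z):=\sum_{j=k}^{2k}\binom{2k}{j}z^j(1-z)^{2k-j}=\sum_{i=k}^{2k}c_iz^i .$$

For $g\in L^1(\mathbb R)$ let

$$\hat d_h(g)=\sum_{i=k}^{2k}c_i\,\|g-K_h*Q_{m_i}\|,\qquad m_i=\lfloor mk/i\rfloor.\tag{7}$$

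Put $\lambda=\exp\{(\log m)^{7/8}\}$ and

$$\mathcal H=\{2^{-j}:\ j\in\mathbb N,\ \lambda/m\le2^{-j}\le1/\lambda\},\qquad\tau(h)=(mh)^{-1/2}(\log m)^{-1/3}.$$

Define $\hat d(g)=\hat d_{\hat h}(g)$, where $\hat h=\hat h(g)$ is the largest $h\in\mathcal H$ such that $|\hat d_h(g)-\hat d_{h'}(g)|\le4\tau(h')$ for all $h'<h$ in $\mathcal H$.

We compute $\hat d$ from the last $m$ observations, where

$$m=\Big\lfloor\frac{n}{6(\log n)^{1/3}}\Big\rfloor.$$

We also put $N=n-m$, $\varepsilon=2m/n$ and $b=(\log n)^{-6}$.

*Step 2: the candidates.* For each $j$, choose a countable $C^j$-dense subset of the $C^\infty$ densities supported in $[-j,j]$. Enumerate the union of these sets as $q_1,q_2,\dots$. Let $\mathcal M_n$ consist of the following pairs $(\Sigma',q)$:

* $\Sigma'$ is a class (4) with all four parameters in $\{1/n,2/n,\dots,n\}$, and $q\in\{q_1,\dots,q_n\}$;
* $\Sigma'=\Sigma_i$ with $i\le n$, and $q$ is an element of $\Sigma_i$ fixed once and for all.

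There are at most $n^{10}$ pairs. For each of them choose an estimator $T$ with $\|T\|\le3$ that attains $R_n(\Sigma',\delta_n)$ in (5) up to $1/n$.

Next form a diluted sample $X^*=(X_1^*,\dots,X_n^*)$. Independently for each entry, with probability $1-\varepsilon$ take the next unused observation among $X_1,\dots,X_N$, and otherwise draw from $q$. If the observations run out, draw from $q$ as well. With $P^*$ the empirical measure of $X^*$, let

$$V=\frac{T(X^*)-\varepsilon q}{1-\varepsilon}+K_b*\Big(P_N-\frac{P^*-\varepsilon q}{1-\varepsilon}\Big).\tag{8}$$

The candidates are the functions

$$g=\varphi_{e^{-n}}*\big((1-3\varepsilon)V+3\varepsilon K_h*P_N\big),\tag{9}$$

where $(\Sigma',q)\in\mathcal M_n$ and $h\in[1/n,1]$ is a power of 2. Let $\mathcal G$ be the set of candidates with $\beta(g,P_N)\le(1-\varepsilon)\rho$.

*Step 3: selection.* Let $\hat g$ minimize $\hat d$ over $\mathcal G$, and put

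$$\tilde p=\hat g+K_b*(P_n-P_N),\qquad\bar p=\varphi_{1/(\sqrt n\log n)}*P_n .$$

Set $\hat p_n=\tilde p$ if $\mathcal G\neq\emptyset$ and

$$\beta(\tilde p,P_n)\le\rho,\qquad\|\tilde p-\bar p\|\le1/\log n.\tag{10}$$

Otherwise set $\hat p_n=\bar p$. Do the same for the finitely many $n\ge3$ for which the above is undefined. The randomization can be removed by averaging over it, because the loss and both conditions in (10) are convex.

**Theorem 1.** *The estimator $\hat p_n$ has the following properties.*

(a) *For every sample, $\beta(\hat p_n,P_n)\le\delta_n/\sqrt n$. If $\delta_n\to0$, then for every probability measure $P$ satisfying (2),*

$$\sqrt n(\hat p_n-P)\rightsquigarrow_{\ell^\infty(\mathcal F)}G_P.\tag{11}$$

(b) *If $P$ has a density $p$, then $\|\hat p_n-p\|\to0$ almost surely.*

(c) *For every $\Sigma\in\mathfrak S$, of order $t$, there is $C<\infty$ such that, for all large $n$,*

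$$R_n(\Sigma,\delta_n)\le\mathcal R(\hat p_n,\Sigma)\le R_n(\Sigma,\delta_n)+C\,r_n(\log n)^{-t/(6t+3)}.\tag{12}$$

*Moreover $R_n(\Sigma,\delta_n)=O(r_n)$. In particular, for every Sobolev class and every Nikol'skii class,*

$$\mathcal R(\hat p_n,\Sigma)/R_n(\Sigma,\delta_n)\to1.$$

(d) *There is one sequence $\delta_n\to0$ for which the following holds. Let $\Sigma$ be any Sobolev class, any Nikol'skii class of rational order, or any $\Sigma_i$. Then, for every sequence $T_n$ that is efficient on $\Sigma$,*

$$\limsup_n\ r_n^{-1}\mathcal R(\hat p_n,\Sigma)\le\limsup_n\ r_n^{-1}\mathcal R(T_n,\Sigma).\tag{13}$$

The competitors in (c) and (d) may depend on $\Sigma$, while $\hat p_n$ does not. The next theorem compares the constrained and the ordinary minimax risks.

**Theorem 2.** (a) *If $\Sigma$ is regular and $\delta_n\ge1/\log n$, then $R_n(\Sigma,\delta_n)\le2R_n(\Sigma)+o(r_n)$.*

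(b) *Let $t>0$ and $0<\eta<1/18$. There are a convex, centrally symmetric, regular class $\Sigma$ of order $t$, a constant $c>0$ and integers $n_j\to\infty$ such that*

$$\limsup_j\ r_{n_j}^{-1}R_{n_j}(\Sigma)\le c,\qquad\text{but}\qquad\liminf_j\ r_{n_j}^{-1}\mathcal R(T_{n_j},\Sigma)\ge(2-18\eta)c$$

*for every sequence $T_n$ satisfying $\beta(T_n,p)=O_P(n^{-1/2})$ at each $p\in\Sigma$.*

**Remark 1.** (Comparison with [6].) For $\delta_n\to0$, Theorem 1 contains all the conclusions of [6, Theorem 1]. It requires no knowledge of $\gamma$ or $H$ and no upper bound on $t$, and (11) holds under the necessary condition (2). The main gain lies in (12) and (13). For $\delta_n=1/\log n$, our estimator lies in the same $\beta$-ball as that of [6], and it is asymptotically minimax among all estimators in that ball, on all the classes (4) at once.

**Remark 2.** (The Price of Efficiency.) For $\delta_n=\infty$, Theorem 1 gives $\mathcal R(\hat p_n,\Sigma)/R_n(\Sigma)\to1$ on all the classes (4). For $\delta_n\to0$, the upper limit of this ratio is at most 2. Theorem 2(b) shows that, in the generality of Theorem 1, one cannot keep (11) and replace $R_n(\Sigma,\delta_n)$ by $R_n(\Sigma)$ in (12). Informally, $L^1$-loss favors a median of the plausible densities, whereas efficiency forces the estimator to have the correct local mass.

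**Remark 3.** (Limitations.) We do not compute the constants, nor prove that $R_n(\Sigma,\delta_n)/r_n$ converges. We also do not decide whether the price of efficiency exceeds 1 for the particular norms in (4). The construction is an existence proof and is not meant as a practical algorithm.

### 2.3. Proof of Theorem 1

Since $\beta(\bar p,P_n)\le1/(\sqrt n\log n)\le\rho$, the estimator $\hat p_n$ always satisfies both inequalities in (10). The first gives (a), by [9]. The second gives (b), since $\bar p$ is strongly $L^1$-consistent for every density [3].

From now on $\Sigma$ is regular of order $t$, $p\in\Sigma$, and $n$ is large. Constants may depend on $\Sigma$ but not on $p$ or $n$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-2})$, uniformly in $p\in\Sigma$.

**(I) Kernel bounds.** Let $L$ be bounded and rapidly decreasing, let $h\le1$, and let $v(x)$ be the standard deviation of $L_h(x-X_1)$. From $1+|x|\le(1+|y|)(1+|x-y|/h)$ and (3) we get $\int(1+|x|)^{2\gamma}v^2\le C/h$. The Cauchy–Schwarz and Minkowski inequalities then give, for $R\ge0$,

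$$\int_{|x|\ge R}v\le C(1+R)^{1/2-\gamma}h^{-1/2},\qquad\big(E\|L_h*(P_N-p)\|^2\big)^{1/2}\le C(Nh)^{-1/2}.\tag{14}$$

For $L\in\{K,\varphi\}$ put $\tilde L(x)=1_{\{x\ge0\}}-\int_{-\infty}^xL$. Then $\mu-L_h*\mu$ is the distributional derivative of $h\tilde L_h*\mu$, so

$$\|\mu-L_h*\mu\|_{\mathcal F}\le h\|\tilde L_h*\mu\|\le Ch\|\mu\|.\tag{15}$$

Let $n/2\le N\le n$ and $\mu=P_N-p$. The left side of (15) has mean at most $C\sqrt{h/n}$, by (14). Changing one observation changes it by at most $Ch/n$. Hence the bounded difference inequality (A1) of the Appendix gives, for each $h\le b$,

$$\|(P_N-p)-L_h*(P_N-p)\|_{\mathcal F}\le\zeta:=n^{-1/2}(\log n)^{-2}\quad\text{w.h.p.}\tag{16}$$

So far only the moment condition in (3) has been used.

Since $K_{2h}*(p-K_h*p)=0$, (15) and (3) imply $\|p-K_h*p\|_{\mathcal F}\le Ch^{t+1}$. Thus, for $h_n/2\le h\le h_n$,

$$E\|K_h*P_N-p\|^2\le Cr_n^2,\qquad\beta(K_h*P_N,P_N)\le2\zeta\quad\text{w.h.p.}\tag{17}$$

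Also $\|p-p(\cdot-y)\|\le2Ah^t+C|y|/h$ for all $h\le1$, and therefore

$$\|p-\varphi_w*p\|\le Cw^{t/(t+1)},\qquad0<w\le1.\tag{18}$$

Now let $\delta\ge1/\log n$. Define $B=K_{h_n}*P_n$ if this is within $\beta$-distance $\delta/\sqrt n$ of $P_n$, and $B=P_n$ otherwise. By (17), $E\|B-p\|^2\le Cr_n^2$, so $R_n(\Sigma,\delta)\le Cr_n$. An arbitrary estimator $T$ can be replaced by $B$ whenever it violates the constraint in (5). By Cauchy–Schwarz, this gives

$$R_n(\Sigma,\delta)\le\mathcal R(T,\Sigma)+Cr_n\sup_{p\in\Sigma}\Pr\nolimits_p\big(\beta(T,P_n)>\delta/\sqrt n\big)^{1/2}.\tag{19}$$

**(II) Dilution.** In this step $\varepsilon\in(0,1/2]$, $N\in[n/2,n]$ and $\rho$ are arbitrary. Let $q$ be a fixed density with a moment of order greater than one, and put $p_\varepsilon=(1-\varepsilon)p+\varepsilon q$. Suppose that $X^*$ coincides w.h.p. with an i.i.d. sample from $p_\varepsilon$. Suppose also that $\|T\|\le3$, and that $T$ is always within $\beta$-distance $\rho$ of the empirical measure of its argument.

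Define $V$ by (8), and let

$$\mu=(P_N-p)-\frac{P^*-p_\varepsilon}{1-\varepsilon}.$$

Then

$$V-p=\frac{T(X^*)-p_\varepsilon}{1-\varepsilon}+K_b*\mu,\qquad V-P_N=\frac{T(X^*)-P^*}{1-\varepsilon}-(\mu-K_b*\mu).$$

Applying (14) and (16) to each of the two terms of $\mu$, we obtain

$$E\|V-p\|\le\frac{E_{p_\varepsilon}\|T-p_\varepsilon\|}{1-\varepsilon}+\frac{C(\log n)^3}{\sqrt n},\qquad\beta(V,P_N)\le\frac{\rho}{1-\varepsilon}+3\zeta\quad\text{w.h.p.}\tag{20}$$

*Proof of* (c). We return to the values of $\varepsilon,N,\rho$ in Section 2.2. The number of observations requested by $X^*$ is binomial with mean $n-2m$. It exceeds $N$ with probability at most $2e^{-2m^2/n}$, so (II) applies.

By Lemma 2 below, $\mathcal M_n$ contains a pair $(\Sigma',q)$, with $\Sigma'\subset\Sigma$ and $q$ not depending on $n$, such that every $p_\varepsilon$ is within $n^{-2}$ of an element of $\Sigma'$. The two $n$-fold product measures are then within $1/n$ of each other. The loss is bounded by 4, so the estimator $T$ attached to this pair satisfies

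$$E_{p_\varepsilon}\|T-p_\varepsilon\|\le R_n(\Sigma',\delta_n)+C/n\le R_n(\Sigma,\delta_n)+C/n .$$

Let $g^\circ$ be the candidate (9) for this pair and for a bandwidth $h\in[h_n/2,h_n]$. Convolution with a probability density is a contraction for both $\|\cdot\|$ and $\|\cdot\|_{\mathcal F}$. So (17), (18) and (20) give

$$E\|g^\circ-p\|\le R_n(\Sigma,\delta_n)+C\varepsilon r_n.\tag{21}$$

Since $(1-3\varepsilon)/(1-\varepsilon)\le1-2\varepsilon$ and $\zeta=o(\varepsilon\rho)$, we also have, w.h.p.,

$$\beta(g^\circ,P_N)\le(1-2\varepsilon)\rho+5\zeta+e^{-n}\le(1-\varepsilon)\rho .$$

Thus $g^\circ\in\mathcal G$ w.h.p. (If $\rho=\infty$, all conditions on $\beta$ are vacuous.)

The set $\mathcal G$ is independent of the last $m$ observations and has at most $n^{11}$ elements. Lemma 1 below, applied conditionally on $\mathcal G$, yields

$$\|\hat g-p\|\le\|g^\circ-p\|+Cr_n(\log n)^{-t/(6t+3)}\quad\text{w.h.p.}\tag{22}$$

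It remains to see that the tests (10) do no harm. By (16), w.h.p.,

$$\beta(\tilde p,P_n)\le\beta(\hat g,P_N)+\|(P_N-P_n)-K_b*(P_N-P_n)\|_{\mathcal F}\le(1-\varepsilon)\rho+2\zeta\le\rho .$$

Furthermore $\|\bar p-p\|\le1/(2\log n)$ w.h.p., by (14), (18) and (A1). On this event the second test can fail only if $\|\tilde p-p\|\ge\|\bar p-p\|$. Consequently, w.h.p.,

$$\|\hat p_n-p\|\le\|\tilde p-p\|\le\|\hat g-p\|+\|K_b*(P_n-P_N)\|.$$

The last term has mean at most $C(\log n)^3/\sqrt n$, and $\|\hat p_n-p\|\le3$ always. Together with (21) and (22), this proves the upper bound in (12). The lower bound follows from (a), and the assertion on the ratio follows from (6).

*Proof of* (d). Define

$$a(\Sigma)=\sup_{\delta>0}\ \limsup_n\ r_n^{-1}R_n(\Sigma,\delta)<\infty .$$

By (19), the right side of (13) is at least $a(\Sigma)$. In view of (c), it suffices to find $\delta_n\to0$, with $\delta_n\ge1/\log n$, such that

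$$\limsup_n\ r_n^{-1}R_n(\Sigma,\delta_n)\le a(\Sigma)\tag{23}$$

for all the classes in (d).

For fixed $t,D,H$, the function $\gamma\mapsto a(\Sigma(t,D,\gamma,H))$ is monotone, so it has countably many discontinuities. Let $\mathfrak C$ consist of the $\Sigma_i$ and of those classes (4) for which $t,D,H$ are rational and $\gamma$ is either rational or such a discontinuity. This family is countable.

Choose increasing integers $n_j\ge e^j$ such that the first $j$ members of $\mathfrak C$ satisfy $r_n^{-1}R_n(\Sigma,1/j)\le a(\Sigma)+1/j$ for all $n\ge n_j$. Set $\delta_n=1/j$ for $n_j\le n<n_{j+1}$, and $\delta_n=1$ for $n<n_1$. Then (23) holds on $\mathfrak C$.

Now let $\Sigma=\Sigma(t,D,\gamma,H)$ with $t$ rational, and let $q\in C_c^\infty$ satisfy its constraints strictly. Fix $\varepsilon\in(0,1/2]$. Choose rational $D'>D$ and $H'>H$ so close to $D$ and $H$ that $\Sigma'=\Sigma(t,D',\gamma,H')$ satisfies $(1-\varepsilon)\Sigma'+\varepsilon q\subset\Sigma$.

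Apply (II) on $\Sigma'$ with $N=n$, forming $X^*$ by replacing each observation with a draw from $q$ with probability $\varepsilon$. By (20) and (19), for every fixed $\delta>0$,

$$R_n(\Sigma',3\delta)\le(1-\varepsilon)^{-1}R_n(\Sigma,\delta)+o(r_n).$$

Hence $a(\Sigma')\le a(\Sigma)/(1-\varepsilon)$.

Either $\Sigma'\in\mathfrak C$, or $\gamma$ is a point of continuity and can be lowered slightly to a rational number. In both cases there is $\Sigma''\in\mathfrak C$ with $\Sigma''\supset\Sigma'\supset\Sigma$ and $a(\Sigma'')\le a(\Sigma')+\varepsilon$. The left side of (23) is therefore at most $a(\Sigma)/(1-\varepsilon)+\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. □

We now establish the two lemmas. The first is a selection inequality with leading constant one, valid for arbitrary integrable candidates.

**Lemma 1.** *Let $\Sigma$ be regular of order $t$. There are constants $C$ and $m_0$ with the following property. Let $\hat d$ be computed from $m\ge m_0$ i.i.d. observations with density $p\in\Sigma$. Let $\mathcal G\subset L^1(\mathbb R)$ be nonempty and nonrandom, with $\log|\mathcal G|\le(\log m)^{3/2}$, and let $\hat g$ minimize $\hat d$ over $\mathcal G$. Then, with probability at least $1-m^{-3}$,*

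$$\|\hat g-p\|\le\min_{g\in\mathcal G}\|g-p\|+C\big(m(\log m)^{2/3}\big)^{-t/(2t+1)}.$$

*Proof.* We have $\sum c_i=\Pi(1)=1$ and $\sum|c_i|\le\sum_j\binom{2k}j2^{2k-j}\le9^k$. For $z\in[0,1]$, Markov's inequality gives

$$0\le1-\Pi(z)=\Pr\big(\mathrm{Bin}(2k,1-z)>k\big)\le2(1-z).$$

Let $Z$ be standard normal, let $u\in\mathbb R$ and $\sigma\ge0$, and recall that $|u|=\frac2\pi\int_0^\infty(1-\cos u\omega)\,\omega^{-2}d\omega$. It follows that

$$\Big|\sum_ic_iE|u+\sqrt i\,\sigma Z|-|u|\Big|=\frac2\pi\Big|\int_0^\infty\big(1-\Pi(e^{-\sigma^2\omega^2/2})\big)\frac{\cos u\omega}{\omega^2}\,d\omega\Big|\le2E|\sigma Z|\le2\sigma.\tag{24}$$

Fix $h\in\mathcal H$ and $g\in\mathcal G$. Put $s=(mh)^{-1/2}$ and $u(x)=K_h*p(x)-g(x)$, and let $v$ be as in (14) with $L=K$. We claim that, for $k\le i\le2k$,

$$\Big|E|K_h*Q_{m_i}(x)-g(x)|-E\Big|u(x)+\sqrt i\,\frac{v(x)}{\sqrt{mk}}Z\Big|\,\Big|\le C\min\Big(\frac{v(x)}{\sqrt m},\,s^2\Big).\tag{25}$$

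The first bound holds because both random terms added to $u(x)$ are centered with standard deviation at most $Cv(x)/\sqrt m$. For the second, apply (A2) to summands bounded by $C/h$. This replaces $K_h*(Q_{m_i}-p)(x)$ by $v(x)Z/\sqrt{m_i}$ at a cost of $C/(mh)$. Replacing $m_i$ by $mk/i$ costs a further $Cv(x)m^{-3/2}\le C/(mh)$.

Split the integral of the right side of (25) at $|x|=s^{-1/2}$. By (14), it is at most $Cs^{1+\alpha}$, where $\alpha=\min(1/2,(2\gamma-1)/4)>0$. Combining this with (24) for $\sigma=v(x)/\sqrt{mk}$, and using (14) again, we get

$$\big|E\hat d_h(g)-\|g-K_h*p\|\big|\le Cs/\sqrt k+C9^ks^{1+\alpha}.\tag{26}$$

Changing one observation changes $\hat d_h(g)$ by at most $C9^k/m$. So, by (A1), outside an event of probability $2|\mathcal G||\mathcal H|\exp\{-(\log m)^2/C\}\le m^{-3}$,

$$|\hat d_h(g)-E\hat d_h(g)|\le9^km^{-1/2}\log m\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.\tag{27}$$

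On $\mathcal H$ we have $s\le\lambda^{-1/2}$ and $m^{-1/2}\le s\lambda^{-1/2}$. Also $9^k(\log m)^2=\lambda^{o(1)}$ and $k^{-1/2}\le(\log m)^{-3/8}$. Thus the right sides of (26) and (27) are $o(\tau(h))$, uniformly on $\mathcal H$. On the event (27), for large $m$, we therefore have

$$\big|\hat d_h(g)-\|g-p\|\big|\le\tau(h)+Ah^t\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.$$

Let $h^*$ be the largest $h\in\mathcal H$ with $Ah^t\le\tau(h)$. The endpoints of the grid are $m^{-1+o(1)}$ and $m^{-o(1)}$, so $h^*$ exists and $\tau(h^*)\le C(m(\log m)^{2/3})^{-t/(2t+1)}$.

For $h\le h^*$ the error of $\hat d_h(g)$ is at most $2\tau(h)$. Hence $\hat h(g)\ge h^*$, and the definition of $\hat h$ gives $|\hat d(g)-\|g-p\||\le6\tau(h^*)$ for every $g\in\mathcal G$. The lemma follows, with remainder $12\tau(h^*)$. □

**Lemma 2.** *Let $\Sigma\in\mathfrak S$ and $\varepsilon=2m/n$. There is a density $q$, with a moment of order greater than one, such that the following holds for all large $n$. The list $\mathcal M_n$ contains a pair $(\Sigma',q)$ with $\Sigma'\subset\Sigma$, and for every $p\in\Sigma$ the density $(1-\varepsilon)p+\varepsilon q$ is within $n^{-2}$ of an element of $\Sigma'$.*

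*Proof.* If $\Sigma=\Sigma_i$, take $\Sigma'=\Sigma$ and use convexity. Otherwise $\Sigma=\Sigma(t,D,\gamma,H)$, and some $q=q_i$ satisfies both constraints strictly.

Round $t,\gamma$ up and $D,H$ down to multiples $t',\gamma',D',H'$ of $1/n$, and let $\Sigma'=\Sigma(t',D',\gamma',H')$. If $t$ is an integer then $t'=t$. In any case $\lfloor t'\rfloor=\lfloor t\rfloor$ for large $n$, so $\Sigma'\subset\Sigma$. Write $l=\lfloor t\rfloor+1$. Below, $a_1,a_2,a_3$ are sufficiently large constants, chosen in this order.

Given $p\in\Sigma$, let $p_1=\varphi_w*p$ with $w=n^{-a_1}$. By (18), $\|p_1-p\|\le n^{-3}$. In the Sobolev case, $|p_1|_{t'}\le D$. In the Nikol'skii case,

$$\|\Delta_y^lp_1\|\le\min\big(D|y|^t,\ C(|y|/w)^l\big).$$

Use the second bound for $|y|\le n^{-a_2}$ and the first otherwise. This gives $|p_1|_{t'}\le Dn^{a_2/n}=D+O(\log n/n)$.

The same argument gives $|q|_{t'}\to|q|_t$. Since $q$ has compact support, it therefore satisfies both constraints of $\Sigma'$ with a slack bounded away from zero. In particular $(\Sigma',q)\in\mathcal M_n$.

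Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $p_2=\chi(\cdot/n^{a_3})p_1$. By Leibniz's rule and the moment bound,

$$\sum_{\alpha=0}^l\|(p_1-p_2)^{(\alpha)}\|\le Cw^{-l}\int_{|x|\ge n^{a_3}-1}p\le n^{-3}.$$

Thus $p_3=p_2/\int p_2$ satisfies $\|p_3-p\|=O(n^{-3})$ and $|p_3|_{t'}\le D+O(\log n/n)$. Moreover,

$$\int(1+|x|)^{2\gamma'}p_3\le(1+2n^{a_3})^{2/n}(1+w)^{2\gamma}\big(1+O(n^{-3})\big)H=H+O(\log n/n).$$

Since $\log n/n=o(\varepsilon)$, the slack of $q$ ensures that $(1-\varepsilon)p_3+\varepsilon q\in\Sigma'$. □

### 2.4. Proof of Theorem 2

*Proof of* (a). Let $\mathcal R(T,\Sigma)\le R_n(\Sigma)+1/n$, and put $T'=T+\varphi_w*(P_n-T)$ with $w=h_n^{3/4}$. By (14),

$$E\|T'-p\|\le2E\|T-p\|+C(nw)^{-1/2}\le2R_n(\Sigma)+o(r_n).$$

Since $T'-P_n=(T-P_n)-\varphi_w*(T-P_n)$, (15) and (16) give $\beta(T',P_n)\le Cw\|T-p\|+\zeta$ w.h.p. By Markov's inequality, the first term exceeds $\zeta$ with probability at most

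$$Cwr_n/\zeta=Ch_n^{1/4}(\log n)^2\to0 .$$

Now apply (19) to $T'$.

*Proof of* (b). **(I) The class.** Let $p_0\in C_c^\infty$ be a density equal to $1/5$ on $[-2,2]$, and let $\psi$ be a $C^\infty$ density supported in $(0,1)$. Choose positive integers $M_j$ with $M_1+\dots+M_{j-1}\le\log\log M_j$. For $0\le i<M_j$ put

$$\psi_{ji}(x)=a\,\operatorname{sgn}(x)\,M_j^{-t}\,\psi\big(M_j(|x|-1)-i\big),$$

where $a>0$ is small. This odd function has norm $2aM_j^{-t-1}$ and is supported in

$$I_{ji}=\{x:\ i\le M_j(|x|-1)<i+1\}.$$

Let $\Sigma$ consist of all functions

$$p_\theta=p_0+\sum_{j,i}\theta_{ji}\psi_{ji},\qquad|\theta_{ji}|\le1,\qquad\sum_i|\theta_{ji}|\le\eta M_j+M_j^{3/4}\ \text{ for all }j.\tag{28}$$

For small $a$, the bound $|\theta_{ji}|\le1$ alone makes $p_\theta$ a density that is at least $1/10$ on $[-2,2]$. The class is convex and symmetric about $p_0$.

For an integer $l>t$, the level $g_j=\sum_i\theta_{ji}\psi_{ji}$ satisfies $\|g_j-K_h*g_j\|\le CM_j^{-t}\min(1,(M_jh)^l)$. Summing over $j$ shows that $\Sigma$ is regular of order $t$.

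Put $n=n_j=\lceil M_j^{2t+1}\rceil$, $c=2a\eta$ and $e_j=cM_j^{-t}$, so that $e_j\sim cr_n$. Write $p_\theta=p^-+g_j+p^+$, where $p^-$ collects $p_0$ and the levels below $j$. Uniformly on $\Sigma$,

$$\|g_j\|\le(1+o(1))e_j,\qquad\|p^+\|=o(e_j).\tag{29}$$

**(II) The upper bound.** Let $\mathcal G$ consist of the densities $p^-$ with coefficients in $n^{-1}\mathbb Z\cap[-1,1]$. It has at most $(2n+1)^{\log\log M_j}$ elements. By (29), one of them is within $(1+o(1))e_j$ of $p_\theta$. Lemma 1 with $m=n$ gives $R_n(\Sigma)\le(1+o(1))e_j$.

**(III) The lower bound.** Draw the levels of $\theta$ independently. Within each level take i.i.d. Bernoulli$(\eta)$ coordinates, conditioned on the constraint in (28). Expectations below include this prior.

Let $\Lambda_i$ be the likelihood of the sample with $\theta_{ji}$ set to 1, divided by its likelihood with $\theta_{ji}$ set to 0. All other coordinates keep their values, so $\Lambda_i$ is a function of those coordinates and the sample. Let $U$ be the union of the sets $I_{ji}$ for which $\theta_{ji}=1$ and $\Lambda_i\le2$. Put $f(x)=\max(-1,\min(1,x))$ and

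$$\nu=T_n-p^-,\qquad Y=\int_Ufg_j,\qquad W=|\nu|(U)\,1_{\{\|\nu\|\le4e_j\}}.$$

Test $p_\theta-T_n$ against $2f1_U-f$, which is bounded by 1. Since $f/2\in\mathcal F$, we get

$$\|T_n-p_\theta\|\ge2Y-2|\nu|(U)-2\|p^+\|-2\beta(T_n,p_\theta).$$

By (29), $Y\le(1+o(1))e_j$. If $\|\nu\|>4e_j$, then (29) also shows that the loss is at least $(3-o(1))e_j\ge2Y$. The loss is nonnegative, so in all cases, for large $j$,

$$\|T_n-p_\theta\|\ge2Y-2W-2\min\big(\beta(T_n,p_\theta),2e_j\big)-o(e_j).\tag{30}$$

Because $\sqrt n\,e_j\to\infty$, the hypothesis on $T_n$ and dominated convergence show that the minimum in (30) has expectation $o(e_j)$.

To bound $EY$ and $EW$, we may remove the conditioning at level $j$. Indeed, the conditioning event has probability tending to one, while $0\le Y\le e_j/\eta$ and $0\le W\le4e_j$ in any case. The resulting error is $o(e_j)$.

Fix all coordinates other than $\theta_{ji}$, and let $\Pr_0,\Pr_1$ be the two laws of the sample. Their $\chi^2$-divergence is at most

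$$\Big(1+10\int\psi_{ji}^2\Big)^n-1\le e^{Ca^2}-1,$$

where $C$ depends only on $\psi$. For $a$ small enough,

$$\Pr\nolimits_1(\Lambda_i>2)\le2(\Pr\nolimits_1-\Pr\nolimits_0)(\Lambda_i>2)\le(e^{Ca^2}-1)^{1/2}\le\eta .$$

It follows that $EY\ge M_j\,\eta(1-\eta)\,2aM_j^{-t-1}=(1-\eta)e_j$.

Next condition on the sample, on the randomization of $T_n$, and on all coordinates other than $\theta_{ji}$. These determine $\nu$ and $\Lambda_i$. The conditional probability that $\theta_{ji}=1$ equals $\eta\Lambda_i/(1-\eta+\eta\Lambda_i)$, which is at most $2\eta$ when $\Lambda_i\le2$. Therefore

$$EW\le2\eta\,E\sum_i|\nu|(I_{ji})\,1_{\{\|\nu\|\le4e_j\}}\le8\eta e_j .$$

Taking expectations in (30) gives $\mathcal R(T_n,\Sigma)\ge(2-18\eta-o(1))e_j$. □

### 2.5. Appendix: Two Classical Inequalities

**(A1)** (McDiarmid [19].) Let $F$ be a function of $N$ independent random variables that changes by at most $c$ when one of them is changed. Then, for $x>0$,

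$$\Pr(|F-EF|>x)\le2\exp\{-2x^2/(Nc^2)\}.$$

**(A2)** (Mean central limit theorem, with the constant of Goldstein [12].) Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered, with variance $v^2$ and $|\xi_i|\le B$, and let $Z$ be standard normal. For every 1-Lipschitz function $F$,

$$\Big|EF\Big(\frac1N\sum_{i=1}^N\xi_i\Big)-EF\Big(\frac{vZ}{\sqrt N}\Big)\Big|\le\frac{E|\xi_1|^3}{Nv^2}\le\frac BN,$$

where the middle term is read as zero if $v=0$.
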